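\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ed}{\operatorname{ed}}

\title{Bayesian inference via a single loss function:\\ the minimal effective dimension of a root-$n$ Gibbs posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs posterior is meant to deliver inference on a target parameter without a model for the rest of the distribution. We ask how much of the rest it must learn nonetheless. Define its effective dimension as its expected Kullback--Leibler divergence from the prior in units of $\frac12\log n$, which for a regular model is the number of parameters. Let $\psi$ be a smooth scalar functional with non-zero gradient on an open set of distributions with a fixed finite support, and let $r$ be the rank of its Hessian along its level sets. We show that every Gibbs posterior that concentrates on $\psi$ at the root-$n$ rate throughout this set has effective dimension at least $1+r/2$. The parameter space, proper prior, loss and learning rate are arbitrary. They may depend on $n$, but not on the data. The bound is locally sharp wherever $r$ is locally constant. On any sample space, given a bounded, smooth estimating function whose $r$ nuisance parameters are well identified by their orthogonality conditions, we construct a fixed loss and prior with effective dimension at most $1+r/2+\varepsilon$ and a normal limit for the target. For bounded data, two-stage propensity score regression can therefore be carried out in one Gibbs update. Near a non-degenerate distribution, its minimal effective dimension equals the total number of coefficients in its two stages.

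\noindent\textit{Key words:} General Bayesian updating; Elicitation complexity; Neyman orthogonality; Model feedback; Causal inference
\end{abstract}

\section{Introduction}

Suppose that the quantity of interest is a functional $\psi(F)$ of the distribution of the observables, and that no parametric model is trusted. One Bayesian approach places a Dirichlet process (DP) prior on $F$ and evaluates $\psi$ at each posterior draw. Another places a prior on a parameter and updates it by exponentiating a cumulative loss. This gives the Gibbs posterior (Zhang, 2006; Bissiri et al., 2016), whose attraction is that $F$ itself need not be learned.

Luo et al.\ (2021) develop the first approach. Their motivating example is doubly robust regression on an estimated propensity score (PS), and they regard the handling of such two-stage problems as an advantage of the DP over the Gibbs posterior. The difficulty for the latter is feedback. If the losses of the two stages are added, the outcome loss disturbs the PS, and the joint minimizer is no longer the target (Saarela et al., 2016). Existing remedies leave the class of updates generated by one loss fixed in advance. They cut the feedback (McCandless et al., 2010; Frazier and Nott, 2025), tilt the posterior after the update (Orihara et al., 2025), or insert estimated nuisance functions into the loss (Javurek et al., 2026).

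One could instead keep a single loss and enlarge its parameter. The number of coordinates needed is called the elicitation complexity of the functional. It is two for the variance (Frongillo and Kash, 2021). Jia (2026) showed that it is $k$ for the $k$th central moment when the loss and its unique minimizer are continuously differentiable. Such results require regularity conditions, because one real coordinate can encode many. They therefore leave open what a general loss and prior can achieve.

In this paper we count the information in the posterior, $\cK(\pi_n,\pi_0)$, where $\cK$ is the Kullback--Leibler (KL) divergence. This is the penalty in the variational problem that defines the Gibbs posterior, and it is invariant to reparameterization. In a regular model with $p$ parameters it grows as $(p/2)\log n$ (Clarke and Barron, 1990), so we call its growth in units of $\frac12\log n$ the effective dimension. The contributions are as follows.
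\begin{itemize}
\item We prove that root-$n$ concentration on a smooth scalar functional, over an open set of finitely supported distributions, forces the effective dimension to be at least $1+r/2$. Here $r$ is the number of directions in which the level sets of the functional are curved. The loss and the proper prior need only be chosen before seeing the data.
\item We construct a fixed bounded loss and a fixed prior that come within any $\varepsilon>0$ of this bound, for functionals that are well identified by a bounded, smooth, orthogonal estimating function. The posterior for the target is asymptotically normal. Matching variances through the learning rate then gives asymptotically correct coverage.
\item We compute the minimal effective dimension near non-degenerate distributions of bounded data. It is $p$ for PS regression with $p$ coefficients in total, and $M+1$ for the average treatment effect (ATE) with a binary outcome and $M$ strata. It is $3/2$ for the variance and $2$ for every higher central moment.
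\end{itemize}

Section~\ref{sec:def} gives the definitions and Section~\ref{sec:con} the construction. Section~\ref{sec:asy} states the asymptotic results. Sections~\ref{sec:ps} and~\ref{sec:ex} apply them to PS regression and other examples, and Section~\ref{sec:dis} discusses their limits. Proofs are in the Supplementary Material.

\section{Effective dimension of Bayesian inference via loss functions}\label{sec:def}

\subsection{Gibbs posteriors with auxiliary parameters}

The data $Z_1,\ldots,Z_n$ are independent with distribution $F$. We write $P_n$ for their empirical distribution and $Ff$ for $\int f\,dF$.

\begin{definition}
A Gibbs scheme consists of a measurable space $\Theta$, a probability measure $\pi_0$ on $\Theta$, a measurable loss $\ell(z,\theta)\in(-\infty,\infty]$ and a measurable map $\tau:\Theta\to\R$. These may depend on $n$, but not on the data. The posterior is
\[
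\pi_n(d\theta)\propto\exp\Big\{-\sum_{i=1}^n\ell(z_i,\theta)\Big\}\pi_0(d\theta),
\]
where the normalizing constant is assumed positive and finite. The scheme concentrates at rate $\rho_n$ on a class $\cF$ if $\E_F\,\pi_n\{|\tau(\theta)-\psi(F)|>\rho_n\}\to0$ for every $F\in\cF$. It is root-$n$ on $\cF$ if this holds whenever $\sqrt n\rho_n\to\infty$.
\end{definition}

A non-random learning rate can be absorbed into $\ell$. Taking $\ell$ to be a negative log-density gives ordinary Bayesian inference in any dominated model, whether parametric or not and whether correctly specified or not.

\begin{definition}
The effective dimension of a scheme on $\cF$ is
\[
\sup_{F\in\cF}\ \limsup_{n\to\infty}\ \frac{\E_F\,\cK(\pi_n,\pi_0)}{\frac12\log n}.
\]
Its infimum over all schemes that are root-$n$ on $\cF$ is the minimal effective dimension, $\ed(\psi;\cF)$.
\end{definition}

\subsection{Targeting parameters via orthogonal estimating functions}

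Distributions on $q+1$ given points form a simplex, which we regard as a subset of $\R^q$. Smooth means infinitely differentiable.

\begin{definition}
Let $\psi$ be smooth near an interior point $F$ of the simplex, with $\nabla\psi(F)\ne0$. The curvature rank of $\psi$ at $F$ is the rank of the quadratic form $\nabla^2\psi(F)$ restricted to $\{v:\nabla\psi(F)^\top v=0\}$.
\end{definition}

On a general sample space, we describe $\psi$ through a scalar function $m(z,\nu)$, where $\nu=(\psi,\xi)$ and $\xi\in\R^r$ is a nuisance parameter. Put $U=(m,\partial_\xi m)$. The equations $FU(\nu)=0$ say that $m$ is unbiased and is Neyman orthogonal to $\xi$. Vermeulen and Vansteelandt (2015) define nuisance parameters in this way for doubly robust estimation.

\begin{assumption}\label{as}
The set $\cN\subset\R^{1+r}$ is bounded, open and convex. The function $m(z,\nu)$ is measurable in $z$ and smooth in $\nu\in\cN$. It is bounded uniformly in $(z,\nu)$, as are its $\nu$-derivatives up to order three.
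\end{assumption}

For $c>0$, let $\cF_c$ contain all $F$ for which $FU$ has a zero $\nu(F)=(\psi(F),\xi(F))$, at distance at least $c$ from the boundary of $\cN$, such that
\[
|FU(\nu)|\ge c\,|\nu-\nu(F)|\quad(\nu\in\cN),\qquad a(F):=F\partial_\psi m(\nu(F))\ge c .
\]
Under a non-degeneracy condition, the dimension of $\xi$ equals the curvature rank (Lemma~\ref{lem:curv}). A regular system of $p$ estimating functions $(m_0,S)$ for $(\psi,\gamma)$ takes this form with $m=m_0+b^\top S$ and $\xi=(\gamma,b)$, so that $r=2(p-1)$. The system need not be the gradient of a loss.

\section{Posterior calculation via a single loss function}\label{sec:con}

We describe the construction near a reference distribution $F^\circ\in\cF_c$, with $\nu^\circ=\nu(F^\circ)$. The proof of Theorem~\ref{thm:up} combines finitely many such pieces to cover $\cF_c$. The parameter is a sequence of successively finer guesses at $\nu(F)$. Each guess is scored using the estimating function evaluated at its predecessor, in the spirit of Le Cam's discretized one-step estimator (van der Vaart, 1998, Section 5.7).

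\subsection{The prior}

Fix $\lambda\in(0,1/4]$ and a large integer $k_0$. Level $k$ uses the grid $h_k\mathbb Z\times(g_k\mathbb Z)^r$, where
\[
h_k=\lambda^k,\qquad g_k=(\lambda^k/k^3)^{1/2}.
\]
Distance in grid units is $\|(x,y)\|_k=\max\{|x|/h_k,\,|y|_\infty/g_k\}$. Let
\[
\kappa(u)=\tfrac15\min\{1,(3-|u|)_+\},
\]
which satisfies $\sum_{i\in\mathbb Z}\kappa(u-i)=1$ for every $u$.

Under $\pi_0$, the point $\nu=(\psi,\xi)$ is uniform on $\{\|\nu-\nu^\circ\|_{k_0}\le2\}$. Given $\nu$, we draw a level-$k$ grid point $\nu_k=(\psi_k,\xi_k)$ for each $k>k_0$, independently across levels and coordinates. A value lying $u$ grid units from the corresponding coordinate of $\nu$ has probability $\kappa(u)$. Set $\nu_{k_0}=\nu^\circ$. The space $\Theta$ consists of the sequences $\theta=(\nu,\nu_{k_0+1},\ldots)$ with $\|\nu_k-\nu\|_k\le3$ for all $k$, and $\tau(\theta)=\psi$.

\subsection{The loss}

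Let $V(z,\nu)$ consist of the last $r$ coordinates of $\{F^\circ\partial_\nu U(\nu^\circ)\}^{-1}U(z,\nu)$. With $w_k=1+1/k$, $v_k=kh_k$ and $\Delta_k=\xi_k-\xi_{k-1}$, define
\begin{equation}\label{loss}
\ell(z,\theta)=\sum_{k>k_0}\Big[w_k\int_{\psi_{k-1}}^{\psi_k}m(z,u,\xi_{k-1})\,du+v_k\Big\{\Delta_k^\top V(z,\nu_{k-1})+\tfrac12|\Delta_k|^2\Big\}\Big].
\end{equation}
The series converges uniformly, so $\ell$ is bounded. Integrating a scalar estimating function to obtain a loss is the device of Osband (1985).

Three features of \eqref{loss} matter. First, the weights decrease, so summation by parts leaves a quadratic penalty that ties every $\nu_k$ to the true value. Second, by orthogonality, the feedback from the $k$th integral on $\xi_{k-1}$ has order $h_k|\xi_{k-1}-\xi(F)|^2$, and the weight $v_k$ dominates it. Third, $v_k$ is nevertheless small. Up to logarithmic factors, the posterior locates $\xi$ only to within $n^{-1/4}$, the accuracy familiar from double machine learning (Chernozhukov et al., 2018). Each nuisance coordinate therefore costs half a parameter.

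\section{Asymptotic results}\label{sec:asy}

We begin with the lower bound.

\begin{theorem}\label{thm:low}
Let $\psi$ be smooth near an interior point $F_0$ of a finite simplex, with $\nabla\psi(F_0)\ne0$ and curvature rank $r$ at $F_0$. Let $\cC$ be any sufficiently small closed cube centred at $F_0$. Suppose that a Gibbs scheme concentrates at rate $\rho_n$ on $\cC$, where $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$. Then, for every $\varepsilon>0$,
\[
\E_F\,\cK(\pi_n,\pi_0)\ge\Big(1+\frac r2-\varepsilon\Big)\log\frac1{\rho_n}
\]
for all $F\in\cC$ outside a set whose Lebesgue measure tends to zero. In particular, $\ed(\psi;\cC)\ge1+r/2$.
\end{theorem}

The conclusion has the form of Rissanen's (1986) bound for coding. The term $r/2$, however, is specific to loss-based updating: a normal distribution with variance $1/n$ centred at $\psi(P_n)$ diverges from a fixed normal prior by only $\frac12\log n+O(1)$. The additional cost arises because, for fixed $\theta$, a Gibbs posterior density is log-concave as a function of $P_n$. The data sets that support a given $\theta$ thus form convex sets, and a convex set on which $\psi$ is nearly constant must be small. This is a quantitative version of Osband's observation that a loss minimizer has convex level sets. The volume estimate is related to the affine curvature condition of Oberlin (2000).

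For the upper bound, write $\pi_{t,F}(d\theta)\propto\exp\{-tF\ell(\cdot,\theta)\}\pi_0(d\theta)$. The Gibbs posterior with learning rate $\eta$ is $\pi_{n\eta,P_n}$.

\begin{theorem}\label{thm:up}
Suppose that Assumption~\ref{as} holds, and let $c,\varepsilon>0$. There exist $\Theta$, $\pi_0$, $\tau$ and a bounded loss $\ell$, none depending on $t$ or $F$, with the following properties as $t\to\infty$, uniformly in $F\in\cF_c$.
\begin{enumerate}
\item[(i)] The total variation distance between the law of $\sqrt t\{\tau(\theta)-\psi(F)\}$ under $\pi_{t,F}$ and $Normal(0,1/a(F))$ tends to zero.
\item[(ii)] For all large $t$, $\ \sup_\theta(d\pi_{t,F}/d\pi_0)(\theta)\le t^{(1+r/2+\varepsilon)/2}$.
\end{enumerate}
\end{theorem}

The two theorems match.

\begin{corollary}\label{cor:dim}
(i) Under Assumption~\ref{as}, $\ed(\psi;\cF_c)\le1+r/2$. Equality holds if, for some $c'>c$ and $F\in\cF_{c'}$, the covariance matrix of $U(Z,\nu(F))$ is non-singular.

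(ii) In the setting of Theorem~\ref{thm:low}, suppose that the curvature rank is constant near $F_0$. Then $\ed(\psi;\cC)=1+r/2$ for every sufficiently small cube $\cC$ centred at $F_0$.
\end{corollary}

Rank is lower semicontinuous, so part (ii) applies on an open dense subset of $\{\nabla\psi\ne0\}$. As the target is scalar, a single learning rate suffices for variance matching of the kind proposed by Luo et al.\ (2021).

\begin{corollary}\label{cor:cal}
Under Assumption~\ref{as}, use the scheme of Theorem~\ref{thm:up} for $\cF_{c/2}$. Let $F\in\cF_c$ have $\sigma^2:=Fm^2(\nu(F))/a(F)^2>0$. Put $\hat\psi=\psi(P_n)$ and $\hat\eta=a(P_n)/P_nm^2(\nu(P_n))$, which are defined with probability tending to one. Under $\pi_{n\hat\eta,P_n}$, the law of $\sqrt n\{\tau(\theta)-\hat\psi\}$ converges to $Normal(0,\sigma^2)$ in total variation, in probability. Equal-tailed credible intervals for $\psi(F)$ have asymptotically nominal coverage.
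\end{corollary}

The variance $\sigma^2$ is the sandwich variance, which also governs DP-based posteriors (Lyddon et al., 2019; Luo et al., 2021).

\section{Doubly robust causal inference via PS regression}\label{sec:ps}

Let $Z=(Y,D,X)$ range over a bounded set, with a binary treatment $D$. Let $x$ and $w$ be subvectors of $(1,X)$. The first stage fits $e=\mathrm{expit}(\gamma^\top x)$ by logistic regression. The second fits $\psi d+\beta^\top w+\phi e$ to $y$ by least squares. This defines a functional $\psi(F)$, whether or not either model is correct. When the treatment effect is constant and there is no unmeasured confounding, $\psi(F)$ is the ATE if either model is correct (Robins et al., 1992). Let $p$ be the dimension of $(\psi,\beta,\phi,\gamma)$.

Put $W=(w,e)$ and $\epsilon=y-\psi d-\beta^\top w-\phi e$. The functional has the form of Section~\ref{sec:def} with
\begin{equation}\label{psm}
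m=-(d-b_1^\top W)\,\epsilon+b_2^\top x\,(d-e),\qquad\xi=(\beta,\phi,\gamma,b_1,b_2).
\end{equation}

\begin{corollary}\label{cor:ps}
For \eqref{psm}, Theorem~\ref{thm:up} and Corollary~\ref{cor:cal} apply for every bounded open convex $\cN$ and every $c>0$, and $\ed(\psi;\cF_c)\le p$. Suppose further that, under $F_0$, $X$ has a density, the PS follows the logistic model and is not constant, and $\mathrm{Var}(Y\mid D,X)>0$ almost surely. If $\cN$ is a sufficiently small ball about $\nu(F_0)$ and $c$ is sufficiently small, then $\ed(\psi;\cF_c)=p$.
\end{corollary}

Thus one loss and one prior reproduce the two-stage analysis, and feedback adds arbitrarily little to the effective dimension. Conversely, no choice of loss can economize by aiming at the treatment coefficient alone.

\section{Examples}\label{sec:ex}

In each example $a(F)=1$ and $F\partial_\xi^2m$ is non-singular, so the Jacobian of $FU$ is non-singular. We take $\cN$ to be a small ball about $\nu(F_0)$, take $c$ small, and apply Corollary~\ref{cor:dim}(i). It remains to check that the components of $U$ are linearly independent under $F_0$.

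\subsection{Example 1: The ATE with discrete confounders}

Let $Y$ and $D$ be binary, let $X\in\{1,\ldots,M\}$, and let $F_0$ give positive mass to all $4M$ cells. The ATE, with no restriction on effect heterogeneity, corresponds to
\[
m=\psi-\Big(\frac d{e_x}-\frac{1-d}{1-e_x}\Big)y+b_x(d-e_x),\qquad\xi=(e_j,b_j)_{j\le M}.
\]
Suppose that $c_0m+\sum_jc_j\partial_{e_j}m+\sum_jc_j'\partial_{b_j}m=0$. In stratum $j$, the coefficient of $y$ gives $c_j=c_0e_j$ when $d=1$ and $c_j=-c_0(1-e_j)$ when $d=0$. Hence $c_0=c_j=0$, and then $c_j'=0$. The minimal effective dimension is $M+1$. A Bayesian model for the outcome probabilities and the stratum frequencies has $3M-1$ parameters.

\subsection{Example 2: Central moments}

Let $Z$ be real and bounded, let $\psi$ be its $k$th central moment, and let $F_0$ have more than $k$ support points. For $k=2$, take $m=\psi-(z-\mu)^2$ and $\xi=\mu$. For $k\ge3$, take
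\[
m=\psi-(z-\mu)^k+b(z-\mu),\qquad\xi=(\mu,b).
\]
The components of $U$ are polynomials in $z$ of distinct degrees, none exceeding $k$, and so are linearly independent. The minimal effective dimension is $3/2$ for the variance and $2$ for every $k\ge3$. By comparison, a continuously differentiable loss with a unique, continuously differentiable minimizer needs $k$ coordinates (Jia, 2026).

\section{Discussion}\label{sec:dis}

For smooth scalar targets, the amount that a Gibbs posterior must learn is determined by the curvature of the target. The advantage of the DP approach in two-stage problems is therefore not one of existence, since a single loss can deliver the same limiting inference. The DP approach remains far simpler to compute. The loss \eqref{loss} is designed to show that the lower bound is sharp, and we make no claim about its finite-sample performance.

The lower bound has two restrictions. It does not cover cut posteriors, or losses and learning rates estimated from the data. It also requires concentration over a full neighbourhood, so it does not cover a procedure that need only work when one of two non-saturated working models is correct. The upper bound requires a bounded, smooth estimating function. We do not know whether a fixed loss and prior can attain $\varepsilon=0$ in general, nor what replaces $1+r/2$ for a vector-valued target.

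\section*{References}
\begin{description}
\item Bissiri, P.~G., C.~C. Holmes, and S.~G. Walker (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B} 78, 1103--1130.
\item Chernozhukov, V., D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
\item Clarke, B.~S. and A.~R. Barron (1990). Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inform. Theory} 36, 453--471.
\item Frazier, D.~T. and D.~J. Nott (2025). Cutting feedback and modularized analyses in generalized Bayesian inference. \emph{Bayesian Anal.} 20, 1647--1675.
\item Frongillo, R. and I.~A. Kash (2021). Elicitation complexity of statistical properties. \emph{Biometrika} 108, 857--879.
\item Javurek, E., D.~Frauen, Y.~Wang, and S.~Feuerriegel (2026). Generalized Bayes for causal inference. arXiv:2603.03035.
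\item Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.
\item John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 187--204. Interscience.
\item Luo, Y., D.~A. Stephens, D.~J. Graham, and E.~J. McCoy (2021). Non-parametric Bayesian inference via loss functions under model misspecification. arXiv:2103.04086.
\item Lyddon, S.~P., C.~C. Holmes, and S.~G. Walker (2019). General Bayesian updating and the loss-likelihood bootstrap. \emph{Biometrika} 106, 465--478.
\item McCandless, L.~C., I.~J. Douglas, S.~J. Evans, and L.~Smeeth (2010). Cutting feedback in Bayesian regression adjustment for the propensity score. \emph{Int. J. Biostat.} 6(2), Article 16.
\item Nicolaides, R.~A. (1972). On a class of finite elements generated by Lagrange interpolation. \emph{SIAM J. Numer. Anal.} 9, 435--445.
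\item Oberlin, D.~M. (2000). Convolution with measures on hypersurfaces. \emph{Math. Proc. Cambridge Philos. Soc.} 129, 517--526.
\item Orihara, S., T.~Momozaki, and S.~Sugasawa (2025). Bayesian doubly robust causal inference via posterior coupling. arXiv:2506.04868.
\item Osband, K. (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.
\item Rissanen, J. (1986). Stochastic complexity and modeling. \emph{Ann. Statist.} 14, 1080--1100.
\item Robins, J.~M., S.~D. Mark, and W.~K. Newey (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.
\item Saarela, O., L.~R. Belzile, and D.~A. Stephens (2016). A Bayesian view of doubly robust causal inference. \emph{Biometrika} 103, 667--681.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
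\item Vermeulen, K. and S.~Vansteelandt (2015). Bias-reduced doubly robust estimation. \emph{J. Amer. Statist. Assoc.} 110, 1024--1036.
\item Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.
\end{description}

\clearpage
\appendix
\begin{center}{\LARGE\bf Supplementary material}\end{center}

\section{The lower bound}

\subsection{A counting lemma}

The bordered Hessian
\[
\mathcal B_\psi=\begin{pmatrix}0&\nabla\psi^\top\\ \nabla\psi&\nabla^2\psi\end{pmatrix}
\]
has rank $r+2$ at $F_0$. Take $\cC$ inside the interior of the simplex, and small enough that $\psi$ is smooth near $\cC$ and the $(r+2)$th largest singular value of $\mathcal B_\psi$ is bounded away from zero on $\cC$. In this section, constants depend only on $\psi$, $\cC$, $q$ and $k$.

We use two classical facts. First, a polynomial of degree at most $k$ on $\{b\in\R^{q+1}:\sum b_i=1\}$ is determined by its values at the points $\alpha/k$, where $\alpha$ has non-negative integer entries summing to $k$ (Nicolaides, 1972). Second, a convex body in $\R^q$ contains an ellipsoid with at least $q^{-q}$ times its volume (John, 1948).

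\begin{lemma}\label{lem:count}
Fix an integer $k\ge2$. There are $\delta_0,C>0$ such that the following holds for all small $\rho$ and all $n\ge1/\rho$. Let $A$ be the set of points of $n^{-1}\mathbb Z^q$ in a convex subset of $\cC$ of diameter at most $\rho^{1/k}$. Suppose that, for some $u\in\R$, the proportion of $P\in A$ with $|\psi(P)-u|>2\rho$ is at most $\delta_0$. Then $|A|\le Cn^q\rho^{1+r/2}$.
\end{lemma}

\begin{proof}
Assume that $A$ is non-empty, and call $P$ good if $|\psi(P)-u|\le2\rho$. Let $\tilde\psi$ be the Taylor polynomial of $\psi$ of degree $k$ at a point of $A$. For small $\rho$, good points of $A$ satisfy $|\tilde\psi(P)-u|\le3\rho$.

Divide $A$ according to the residue of $nP$ modulo $k$, and let $A'$ be the largest class, so that $|A'|\ge k^{-q}|A|$. Draw $P^0,\ldots,P^{q+1}$ independently and uniformly from $A'$. For each $\alpha$ as above, $P^\alpha=\sum_{i=0}^q\alpha_iP^i/k$ is a lattice point, and it belongs to $A$ by convexity. Condition on all the draws except one with $\alpha_i>0$. This shows that $P^\alpha$ takes any given value with probability at most $1/|A'|$, so it fails to be good with probability at most $k^q\delta_0$. Choose $\delta_0$ so that all the $P^\alpha$ are good with probability at least $1-1/(2q+4)$.

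Define the convex set
\[
S=\Big\{\sum_{i=0}^qb_iP^i:\ \sum_{i=0}^qb_i=1,\ \max_i|b_i|\le1\Big\}.
\]
Any $q+2$ points of $\R^q$ satisfy an affine relation. Dividing by the coefficient of largest modulus expresses one of them as an affine combination of the others, with coefficients in $[-1,1]$. By exchangeability, $P^{q+1}\in S$ with probability at least $1/(q+2)$. Hence there is a choice of $P^0,\ldots,P^q$ for which all the $P^\alpha$ are good and $|A'\cap S|\ge|A'|/(2q+4)$. Fix this choice.

Apply the interpolation fact, and the equivalence of norms in finite dimensions, to $b\mapsto\tilde\psi(\sum b_iP^i)-u$. This gives $|\tilde\psi-u|\le C\rho$ on $S$. The same bound, with a larger $C$, holds on $S^+=S+[-\rho,\rho]^q$, where $\nabla\tilde\psi$ is bounded. The cubes of side $1/n$ centred at the points of $A'\cap S$ do not overlap and lie in $S^+$. Therefore $|A|\le Cn^q\,\mathrm{vol}(S^+)$.

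Choose an ellipsoid $\{P'+Lv:|v|\le1\}\subset S^+$ with $\mathrm{vol}(S^+)\le C|\det L|$. The diameter of $S^+$ is $O(\rho^{1/k})$, so $\|L\|\le1$ for small $\rho$. The polynomial $v\mapsto\tilde\psi(P'+Lv)-u$ is bounded by $C\rho$ on the unit ball. Its first and second derivatives at zero are therefore $O(\rho)$. With $\Lambda=\mathrm{diag}(1,L)$, this reads
\[
\|\Lambda^\top\mathcal B_{\tilde\psi}(P')\Lambda\|\le C\rho .
\]
The product of the $r+2$ largest singular values of a matrix is submultiplicative. For $\mathcal B_{\tilde\psi}(P')$ this product is bounded away from zero when $\rho$ is small. For $\Lambda^{-1}$ it is at most $|\det L|^{-1}$, because all singular values of $\Lambda^{-1}$ are at least one. It follows that $1\le C|\det L|^{-2}\rho^{r+2}$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Write $\rho=\rho_n$, assume $\varepsilon<1$, and fix an integer $k>2q/\varepsilon$. The posterior depends on the data only through $P=P_n$, and its density with respect to $\pi_0$ is
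\[
f(P,\theta)=\frac{\exp\{-nP\ell(\cdot,\theta)\}}{\int\exp\{-nP\ell(\cdot,\theta')\}\,\pi_0(d\theta')}.
\]
Let $\mathcal L=\cC\cap n^{-1}\mathbb Z^q$. If $P\in\mathcal L$ is a convex combination $\sum b_iP^i$ of points of $\mathcal L$, then H\"older's inequality gives $f(P,\theta)\ge\prod_if(P^i,\theta)^{b_i}$. Each set $\{P\in\mathcal L:f(P,\theta)>s\}$ therefore contains all the lattice points in its convex hull.

Draw $F$ uniformly from the simplex, the data from $F$, and $\theta$ from the posterior. Then $P_n$ is uniform on the lattice points of the simplex. The events $\{F\in\cC\}$ and $\{P_n\in\cC\}$ differ by an event of vanishing probability. Conditioning on one or the other thus gives joint laws whose total variation distance tends to zero. Under the first law, $|\tau(\theta)-\psi(F)|\le\rho$ with probability tending to one, by dominated convergence. So does $|\psi(P_n)-\psi(F)|\le\rho$, since $\sqrt n\rho\to\infty$. Under the second law, $P$ is uniform on $\mathcal L$, and consequently
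\begin{equation}\label{bad}
\Pr\{|\psi(P)-\tau(\theta)|>2\rho\}\to0 .
\end{equation}

Continue under the second law, and draw $s$ uniformly from $(0,f(P,\theta))$. The triple $(P,\theta,s)$ has density $|\mathcal L|^{-1}1\{s<f(P,\theta)\}$ with respect to the product of counting measure, $\pi_0$ and Lebesgue measure on $(0,\infty)$. Partition $\cC$ into at most $C\rho^{-q/k}$ boxes of diameter at most $\rho^{1/k}$, and let $B$ be the box containing $P$. Given $(\theta,s,B)$, the point $P$ is uniform on
\[
A(\theta,s,B)=\{P'\in\mathcal L\cap B:f(P',\theta)>s\}.
\]
By \eqref{bad} and Markov's inequality, this set satisfies the hypothesis of Lemma~\ref{lem:count}, with $u=\tau(\theta)$, with probability tending to one. Since $|\mathcal L|\ge n^q/C$, for any $\bar s>0$ we obtain
\begin{align*}
\Pr(s\le\bar s)&\le o(1)+\sum_B\int\!\!\int_0^{\bar s}\frac{|A|}{|\mathcal L|}\,1\{|A|\le Cn^q\rho^{1+r/2}\}\,ds\,\pi_0(d\theta)\\
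&\le o(1)+C\bar s\,\rho^{1+r/2-q/k}.
\end{align*}
Take $\bar s=\rho^{-(1+r/2-\varepsilon/2)}$. The right side tends to zero, so $\Pr\{f(P,\theta)>\bar s\}\to1$.

The same limit holds under the first law. Hence $\Pr_F\{f(P_n,\theta)>\bar s\}\to1$ in Lebesgue measure on $\cC$. As $f\log f\ge-1$,
\[
\E_F\,\cK(\pi_n,\pi_0)\ge{\Pr}_F\{f(P_n,\theta)>\bar s\}\log\bar s-1,
\]
and the first claim follows. For the second, take $\rho_n=n^{-1/2}\log n$ and pass to a subsequence along which the convergence in measure holds almost everywhere.
\end{proof}

\section{The construction}

\subsection{Preliminary lemmas}

Write $\|F-F'\|_U=\sup_{\nu\in\cN}\{|(F-F')U(\nu)|+\|(F-F')\partial_\nu U(\nu)\|\}$. For $F\in\cF_c$, the Jacobian $J=F\partial_\nu U(\nu(F))$ satisfies $\|J^{-1}\|\le1/c$. It is block triangular with diagonal blocks $a(F)$ and $\mathcal H=F\partial^2_\xi m(\nu(F))$, so $\mathcal H$ is non-singular.

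\begin{lemma}\label{lem:stab}
Suppose that Assumption~\ref{as} holds.
\begin{enumerate}
\item[(a)] For every $\varepsilon'>0$ there are a bounded finite-dimensional statistic $T(z)$ and $\zeta>0$ such that $|FT-F'T|\le\zeta$ implies $\|F-F'\|_U\le\varepsilon'$.
\item[(b)] If $F\in\cF_{c'}$ and $c<c'$, then $F'\in\cF_c$ whenever $\|F-F'\|_U$ is small enough.
\item[(c)] If $F,F'\in\cF_c$, then $|\nu(F)-\nu(F')|\le\|F-F'\|_U/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $T$ list the values of $U$ and $\partial_\nu U$ on a fine finite net of $\cN$. Both functions are Lipschitz in $\nu$, uniformly in $z$.

For (b), the Jacobian of $F'U$ is as close to $J$ as we wish on a small fixed ball about $\nu(F)$. By the contraction mapping theorem, $F'U$ has a zero $\nu'$, which tends to $\nu(F)$ as $\|F-F'\|_U\to0$. The bound $|F'U(\nu)|\ge c|\nu-\nu'|$ follows inside the ball from the closeness of the Jacobians. Outside the ball it follows from the uniform closeness of $F'U$ to $FU$. The other conditions hold by continuity.

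For (c), $c|\nu(F)-\nu(F')|\le|F'U(\nu(F))|=|(F'-F)U(\nu(F))|$.
\end{proof}

\begin{lemma}\label{lem:curv}
On an open subset of a finite simplex, suppose that $F\mapsto\nu(F)$ is a smooth submersion with $FU(\nu(F))=0$ and $a(F)\ne0$. Then the curvature rank of $\psi$ equals the rank of $\mathcal H$.
\end{lemma}

\begin{proof}
Differentiating $Fm(\nu(F))=0$ in a direction $G$ gives $\nabla\psi^\top G=-Gm/a$. Along a curve $F_u$ in a level set of $\psi$, we therefore have $\dot F_u\,m(\nu(F_u))=0$. Differentiating this identity and the identity $F_u\partial_\xi m(\nu(F_u))=0$ gives
\[
\ddot Fm+(\dot F\partial_\xi m)^\top\dot\xi=0,\qquad\dot F\partial_\xi m+\mathcal H\dot\xi=0 .
\]
Thus $\nabla^2\psi(\dot F,\dot F)=-\nabla\psi^\top\ddot F=\dot\xi^\top\mathcal H\dot\xi/a$. Since $\nu$ is a submersion, the map $\dot F\mapsto\dot\xi$ sends the tangent space of the level set onto $\R^r$.
\end{proof}

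\subsection{Proof of Theorem 2}

\begin{proof}
Choose $\lambda\le1/4$ with $(r+1)\log5\le(\varepsilon/2)\log(1/\lambda)$. The constants $C,c_1,c_2$ below may depend on $\lambda$, $c$, $r$ and the bounds in Assumption~\ref{as}, but not on $k_0$, $t$ or $F$. Put
\[
E_k=h_k^2/k^2=v_kg_k^2 .
\]
We have $h_k\le g_k$, $v_{k+1}\le v_k/2$, $16\le E_k/E_{k+1}\le C$ and $2\|\cdot\|_k\le\|\cdot\|_{k+1}\le C\|\cdot\|_k$.

In Steps 1--5 we use the scheme of Section~\ref{sec:con} and consider $F\in\cF_c$ with
\begin{equation}\label{chart}
\|F-F^\circ\|_U\le ch_{k_0}.
\end{equation}
Write $\nu^*=(\psi^*,\xi^*)=\nu(F)$ and $a=a(F)$. Lemma~\ref{lem:stab}(c) gives $\|\nu^*-\nu^\circ\|_{k_0}\le1$. All arguments of $m$ and $V$ in \eqref{loss} lie within $Cg_{k_0}$ of $\nu^\circ$, and hence in $\cN$ when $k_0$ is large. Set
\[
(x,y)=\nu-\nu^*,\qquad(x_k,y_k)=\nu_k-\nu^*,\qquad s_k=\|\nu_k-\nu^*\|_k .
\]

\emph{Step 1: the expected loss.} For $\nu'=(\psi',\xi')$ within $Cg_{k_0}$ of $\nu^\circ$, orthogonality and \eqref{chart} give
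\[
|Fm(\nu')-a(\psi'-\psi^*)|\le C|\nu'-\nu^*|^2,\qquad|FV(\nu')-(\xi'-\xi^*)|\le Cg_{k_0}|\nu'-\nu^*| .
\]
The expectation of the $k$th term of \eqref{loss} is therefore
\[
\tfrac12aw_k(x_k^2-x_{k-1}^2)+\tfrac12v_k(|y_k|^2-|y_{k-1}|^2)+R_k,
\]
where $R_k$ depends on $\theta$ only through $(\nu_{k-1},\nu_k)$. Using $|\psi_k-\psi_{k-1}|\le Ch_k$, $|\Delta_k|\le Cg_k$ and $|\nu_{k-1}-\nu^*|\le Cg_ks_{k-1}$, we find
\begin{equation}\label{rem}
|R_k|\le Ch_kg_k^2(1+s_{k-1}^2)+Cg_{k_0}v_kg_k^2s_{k-1}\le\delta E_k(1+s_{k-1}^2),
\end{equation}
with $\delta=C(1/k_0+g_{k_0})$. We fix $k_0$ so large that $\delta$ is as small as Steps 2 and 3 require.

Since $w_k\to1$, $v_k\to0$ and $\nu_k\to\nu$, summation by parts gives
\[
F\ell(\cdot,\theta)=\text{constant}+\tfrac12ax^2+\sum_{k>k_0}H_k,\qquad H_k=Q_k+R_k,
\]
where $Q_k=\frac12a(w_k-w_{k+1})x_k^2+\frac12(v_k-v_{k+1})|y_k|^2$. In grid units, $Q_k/E_k$ is a diagonal quadratic form with coefficients in $[c_1,C]$, for some $c_1>0$. Let $\bar\nu_k$ be a level-$k$ grid point nearest to $\nu^*$ in every coordinate, and let $\bar Q_k$ be the value of $Q_k$ there. Then
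\begin{equation}\label{quad}
Q_k\ge\bar Q_k+c_1E_k(s_k^2-\tfrac14)_+ .
\end{equation}
As $s_k\le3+\|\nu-\nu^*\|_k$, we also have
\begin{equation}\label{crude}
|H_k|\le C(E_k+x^2/k^2+v_k|y|^2).
\end{equation}

Define
\[
\mathcal Z_j(\nu)=\E_{\pi_0}\Big[\exp\Big(-t\sum_{k_0<k\le j}H_k\Big)\Bigm|\nu\Big],\qquad k_0\le j\le\infty .
\]
On the prior box, the density of $\nu$ under $\pi_{t,F}$ is proportional to $e^{-tax^2/2}\mathcal Z_\infty(\nu)$. Let $K$ be the largest integer with $tE_K\ge1$, and take $t$ so large that $K>k_0$. Then
\begin{equation}\label{K}
1\le tE_K\le C,\qquad h_K\ge Kt^{-1/2},\qquad g_K\ge K^{-1}t^{-1/4},\qquad5^{(r+1)K}\le t^{\varepsilon/4}.
\end{equation}

\emph{Step 2: levels at which $\nu$ is close to $\nu^*$.} Call a coordinate of $\nu_k$ \emph{outer} if it is more than two grid units from the corresponding coordinate of $\nu$. A \emph{move} replaces an outer coordinate by the corresponding coordinate of $\bar\nu_k$.

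Suppose that $k>k_0$ and $\|\nu-\nu^*\|_k\le1$. An outer coordinate is then more than one unit from $\nu^*$, and its replacement is not outer. The move lowers $Q_k$ by at least $3c_1E_k/4$. The only other terms affected are $R_k$ and $R_{k+1}$. Both before and after the move we have $s_{k-1},s_k\le4$, so each of these terms is at most $17\delta E_k$ in modulus. For small $\delta$, the move therefore increases no partial sum of the $H_i$.

Now suppose that $j>k_0$ and $\|\nu-\nu^*\|_j\le1$. The function $\mathcal Z_j(\nu)$ is a finite sum over configurations of grid points, and it depends on $\nu$ only through the factors $\kappa$. Away from its corners, $\kappa'$ vanishes except at outer values. There are at most two such values for each coordinate, and at each of them $|\kappa'|=1/5$, which is the value of $\kappa$ after the move. Differentiating term by term and applying the move gives
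\begin{equation}\label{der}
|\partial_\psi\mathcal Z_j|\le2\mathcal Z_j\sum_{k_0<k\le j}h_k^{-1}\le4\mathcal Z_j/h_j,
\end{equation}
except at finitely many values of $\psi$. The same holds for each coordinate of $\xi$, with $g_j$ in place of $h_j$. Integrating,
\begin{equation}\label{comp}
C^{-1}\le\mathcal Z_j(\nu)/\mathcal Z_j(\nu^*)\le C .
\end{equation}
Repeated moves turn any configuration into one with no outer coordinate at levels up to $j$. The resulting values at those levels have conditional prior probability at least $5^{-(r+1)j}$. Hence
\begin{equation}\label{point}
\exp\Big(-t\sum_{k_0<k\le j}H_k\Big)\le5^{(r+1)j}\mathcal Z_j(\nu).
\end{equation}
When $j=k_0$, both \eqref{comp} and \eqref{point} hold trivially for every $\nu$.

\emph{Step 3: the remaining levels.} Given $\theta$, let $j$ be the largest integer in $(k_0,K]$ with $\|\nu-\nu^*\|_j\le1$, and let $j=k_0$ if there is none. In either case $s_j\le4$ and $\|\nu-\nu^*\|_j\le3$. By \eqref{rem} and \eqref{quad}, for $\delta\le c_1/2$,
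\[
\sum_{k>j}H_k\ge\sum_{k>j}\bar Q_k+\frac{c_1}2\sum_{k>j}E_k(s_k^2-\tfrac14)_+-C\delta E_j .
\]
If $j<K$, then $\|\nu-\nu^*\|_{j+3}>4$, so $s_{j+3}>1$. The middle term is then at least $2c_2E_j$ for some $c_2>0$. On the other hand, keeping only the configurations with $\nu_k=\bar\nu_k$ for $j<k\le K$ gives
\[
\mathcal Z_K(\nu^*)\ge5^{-(r+1)(K-j)}\mathcal Z_j(\nu^*)\exp\Big\{-t\sum_{k>j}\bar Q_k-C\delta tE_j\Big\}.
\]
Combining these bounds with \eqref{comp}, we obtain for small $\delta$
\begin{equation}\label{tail}
\mathcal Z_j(\nu)\exp\Big(-t\sum_{k>j}H_k\Big)\le C\,5^{(r+1)(K-j)}e^{-c_2tE_j}\mathcal Z_K(\nu^*).
\end{equation}
This also holds when $j=K$, because $tE_K\le C$.

The index $j$ depends only on $\nu$, so the right side of \eqref{tail} bounds $\mathcal Z_\infty(\nu)$. Since $tE_j\ge16^{K-j}$ and $|y|_\infty\le3C^{K-j}g_K$, it follows that
\begin{equation}\label{env}
\mathcal Z_\infty(\nu)\le C(1+|y|/g_K)^{-r-1}\mathcal Z_K(\nu^*).
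\end{equation}

\emph{Step 4: the normal limit.} For fixed $B\ge1$, let $\Omega_B=\{\nu:|x|\le Bt^{-1/2},\ |y|_\infty\le Bg_K\}$. This set lies in the prior box for large $t$. On $\Omega_B$, \eqref{crude} gives
\begin{equation}\label{fine}
t\sum_{k>K+i}|H_k|\le C_B(2^{-i}+1/K),\qquad i\ge0,
\end{equation}
where $C_B$ may also depend on $B$. On $\Omega_1$ we have $\|\nu-\nu^*\|_K\le1$, so \eqref{comp} and \eqref{fine} imply
\begin{equation}\label{low}
\mathcal Z_\infty(\nu)\ge C^{-1}\mathcal Z_K(\nu^*),\qquad\nu\in\Omega_1 .
\end{equation}

Choose $K'=K+i_t$, where $i_t\to\infty$ and $\lambda^{-i_t}=o(K)$. Then $\sqrt t\,h_{K'}\to\infty$ by \eqref{K}, and $\mathcal Z_\infty/\mathcal Z_{K'}\to1$ uniformly on $\Omega_B$ by \eqref{fine}. For $\nu\in\Omega_B$ and $k\le K'$, consider a move of $\psi_k$. The replacement is not outer, since $|x|\le h_{K'}$ for large $t$. If $k\le K-\log_2B$, then Step 2 applies. Otherwise, \eqref{crude} shows that the move changes $t\sum_{k_0<i\le K'}H_i$ by at most $C_B$. The argument for \eqref{der} thus gives $|\partial_\psi\log\mathcal Z_{K'}|\le C_B/h_{K'}=o(\sqrt t)$. Consequently
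\begin{equation}\label{flat}
\mathcal Z_\infty(\psi,\xi)/\mathcal Z_\infty(\psi^*,\xi)\to1\quad\text{uniformly on }\Omega_B .
\end{equation}

Set $\mathcal Z_\infty=0$ outside the prior box. The density of $u=\sqrt t\,x$ is proportional to $e^{-au^2/2}\Phi_t(u)$, where
\[
\Phi_t(u)=\frac{\int\mathcal Z_\infty(\psi^*+u/\sqrt t,\xi)\,d\xi}{g_K^r\,\mathcal Z_K(\nu^*)}.
\]
By \eqref{env} and \eqref{low}, $\Phi_t\le C$ and $\Phi_t(0)\ge1/C$. By \eqref{env}, the region $|y|_\infty>Bg_K$ contributes at most $C/B$ to $\Phi_t$. Together with \eqref{flat}, this shows that $\Phi_t(u)-\Phi_t(0)\to0$ uniformly on compact sets. As $c\le a\le C$, claim (i) follows, uniformly over all $F$ satisfying \eqref{chart}.

\emph{Step 5: the density bound.} By \eqref{point} and \eqref{tail}, every $\theta$ satisfies
\[
\exp\Big(-\tfrac12tax^2-t\sum_{k>k_0}H_k\Big)\le C\,5^{(r+1)K}\mathcal Z_K(\nu^*).
\]
By \eqref{low}, the prior expectation of the left side is at least $C^{-1}t^{-1/2}g_K^r\mathcal Z_K(\nu^*)$. Hence, by \eqref{K},
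\begin{equation}\label{dens}
d\pi_{t,F}/d\pi_0\le CK^r\,t^{1/2+r/4+\varepsilon/4},\qquad K=O(\log t).
\end{equation}

\emph{Step 6: covering $\cF_c$.} Take $T$ and $\zeta$ from Lemma~\ref{lem:stab}(a) with $\varepsilon'=ch_{k_0}$. Choose $F^1,\ldots,F^I\in\cF_c$ such that the points $F^iT$ form a $\zeta/2$-net of $\{FT:F\in\cF_c\}$. Let $\ell_i$ be the loss \eqref{loss} with $F^\circ=F^i$. The final parameter is $(i,\theta)$, where $i$ is uniform and $\theta$ given $i$ has the corresponding prior. The final loss is
\[
\ell_i(z,\theta)+\omega\,|T(z)-F^iT|^2,\qquad\text{where }\tfrac34\omega\zeta^2=1+2\max_i\sup|\ell_i| .
\]
The expectation of the second term is $\omega|FT-F^iT|^2$ plus a constant.

Some index $i'$ has $|FT-F^{i'}T|\le\zeta/2$. If $|FT-F^iT|>\zeta$, then every parameter with index $i$ has expected loss at least one greater than every parameter with index $i'$. The posterior density at such an index is at most $Ie^{-t}$. Every other index satisfies \eqref{chart}, and Steps 4 and 5 apply conditionally on it. The normal limit is the same for all these indices, so (i) holds for the mixture. The bound \eqref{dens} increases by a factor of at most $I$, which gives (ii).
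\end{proof}

\subsection{Proof of Corollaries 1 and 2}

\begin{proof}
Let $F\in\cF_c$, and use the scheme of Theorem~\ref{thm:up} for $\cF_{c/2}$. By Lemma~\ref{lem:stab}(a,b) and Hoeffding's inequality, $P_n\in\cF_{c/2}$ except with exponentially small probability. On this event, $|\nu(P_n)-\nu(F)|\le(2/c)|P_nU(\nu(F))|=O_P(n^{-1/2})$. Expanding $P_nm(\nu(P_n))=0$ and using orthogonality gives
\[
\sqrt n\{\psi(P_n)-\psi(F)\}=-\sqrt n\,P_nm(\nu(F))/a(F)+o_P(1),
\]
which converges in distribution to $Normal(0,\sigma^2)$. If $\sigma^2>0$, then $\hat\eta\,a(P_n)\to\sigma^{-2}$ in probability. Corollary~\ref{cor:cal} now follows from Theorem~\ref{thm:up}(i), applied to $P_n$ with $t=n\hat\eta$.

With $t=n$, the same argument shows that the scheme is root-$n$ on $\cF_c$. By Theorem~\ref{thm:up}(ii), $\cK(\pi_n,\pi_0)\le\frac12(1+r/2+\varepsilon)\log n$ when $P_n\in\cF_{c/2}$ and $n$ is large. On the exceptional event, $\cK(\pi_n,\pi_0)\le2n\sup|\ell|$. This proves the upper bound in Corollary~\ref{cor:dim}(i).

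For equality, take $c<c''<c'$ and sample from the distribution with non-singular covariance. By Lemma~\ref{lem:stab} and the law of large numbers, some empirical distribution $F_0$ lies in $\cF_{c''}$ and also gives $U(Z,\nu(F_0))$ a non-singular covariance. All nearby distributions on the support of $F_0$ lie in $\cF_c$. By the implicit function theorem, $\nu$ is smooth there, with derivative $G\mapsto-J^{-1}GU$. This derivative is onto because the covariance is non-singular. By Lemma~\ref{lem:curv} the curvature rank is $r$, and Theorem~\ref{thm:low} applies.

For Corollary~\ref{cor:dim}(ii), it suffices to represent $\psi$ locally as in Assumption~\ref{as}. Put $N(F)=\nabla\psi(F)/|\nabla\psi(F)|$ and $b(F)=N(F)^\top F$. The kernel of the derivative of $F\mapsto(\psi,N,b)$ is the null space of the restricted Hessian. This map therefore has constant rank $r+1$. By the constant rank theorem, $N$ and $b$ are locally smooth functions of a submersion $\nu(F)=(\psi(F),\xi(F))\in\R^{1+r}$. Identify each sample point $z$ with its vertex of the simplex, and define
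\[
m(z,\nu)=b(\nu)-N(\nu)^\top z .
\]
Then $Fm(\nu(F))=0$. Differentiating this identity, and using that $\nu$ is a submersion, gives $F\partial_\xi m=0$ and $a(F)=1/|\nabla\psi(F)|$. By Lemma~\ref{lem:curv}, $\mathcal H$ is non-singular, and hence so is $J$. For a small ball $\cN$ and small $c$, Assumption~\ref{as} holds and $\cF_c$ contains a neighbourhood of $F_0$. Part (i) gives the upper bound, and Theorem~\ref{thm:low} gives the lower bound.
\end{proof}

\subsection{Proof of Corollary 3}

\begin{proof}
Let $b_e$ be the coefficient of $e$ in $b_1^\top W$. The derivatives of \eqref{psm} are
\begin{gather*}
\partial_{b_1}m=W\epsilon,\qquad\partial_{b_2}m=x(d-e),\qquad\partial_{(\beta,\phi)}m=W(d-b_1^\top W),\\
\partial_\gamma m=e(1-e)\,x\,\{b_e\epsilon+\phi(d-b_1^\top W)-b_2^\top x\}.
\end{gather*}
The equations $FU=0$ thus consist of the logistic score equations, the least squares equations, and linear equations for $(b_1,b_2)$. Since the data are bounded, Assumption~\ref{as} holds with $r=2(p-1)$. This proves the first claim.

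We use the following fact. When $e$ is not constant, the functions $1,e,e^2$ are linearly independent over the polynomials in $X$. They are analytic, so this remains true up to null sets when $X$ has a density.

Under $F_0$, the matrices $F_0WW^\top$ and $F_0\{e(1-e)xx^\top\}$ are therefore non-singular. Also $b_1^\top W=e$, so $a(F_0)=F_0(d-e)^2>0$. The $(b_1,b_2)$ diagonal block of $\mathcal H$ is zero. Its off-diagonal block is block triangular, with the two matrices above on the diagonal, up to sign. Hence $\mathcal H$ and $J$ are non-singular, and $F_0\in\cF_{3c}$ for small $\cN$ and $c$.

Let $e^\perp$ be the residual from the least squares projection of $e$ on $x$, which is non-zero. Form $F$ from $F_0$ by replacing the treatment probability by $e+ue^\perp$, for a small $u>0$. Then $F\in\cF_{2c}$ by Lemma~\ref{lem:stab}(b), and $b_e\ne0$ by continuity. The value of $\gamma$ is unchanged, while $F\{e(d-e)\}>0$. It follows that $b_1^\top W$ is not identically equal to $e$.

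Suppose that, $F$-almost surely,
\[
\alpha_0m+\alpha_1^\top W\epsilon+\alpha_2^\top x(d-e)+\alpha_3^\top W(d-b_1^\top W)+\alpha_4^\top\partial_\gamma m=0 .
\]
Since $\mathrm{Var}(Y\mid D,X)>0$, the coefficient of $y$ vanishes:
\[
-\alpha_0(d-b_1^\top W)+\alpha_1^\top W+b_e\,e(1-e)\,\alpha_4^\top x=0,\qquad d=0,1 .
\]
Comparing the two values of $d$ gives $\alpha_0=0$. The independence of $1,e,e^2$ then gives $\alpha_4=0$ and $\alpha_1=0$. What remains of the relation is affine in $d$ and vanishes at $d=0$ and $d=1$, so it also vanishes at $d=e$. Thus $(\alpha_3^\top W)(e-b_1^\top W)=0$. By analyticity $\alpha_3=0$, and finally $\alpha_2=0$. The components of $U$ have mean zero, so their covariance matrix is non-singular. Corollary~\ref{cor:dim}(i) gives $\ed(\psi;\cF_c)=1+(p-1)=p$.
\end{proof}

\end{document}
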